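# Limits of temporal reconstruction for growing trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** To reconstruct the past of a growing tree, one selects a growth model that fits the data and averages over the histories it proposes. We show that a perfect fit does not justify the second step. Uniform attachment, and every linear preferential attachment model, has a twin whose unlabeled tree has exactly the same distribution at every size, but in which no method can locate the origin or asymptotically order the nodes better than chance. We then determine how much agreement with the model is enough. Suppose that a process matches the model on every window of $k(n)$ consecutive arrivals starting at size $n$. Its origin is guaranteed to be locatable if and only if $\sum_n 1/(n\sqrt{k(n)})<\infty$, a threshold at $k(n)\approx\log^2 n$. Its order of arrival can be lost completely if and only if $k(n)=o(n)$.

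---

Many questions about a network concern its past: where an epidemic began, which post started a discussion, which members of a community came first. Usually the past was not recorded and has to be inferred from a snapshot.

Cantwell, St-Onge, and Young [1] laid out a program for doing so on trees. They count and sample the histories consistent with a snapshot, select a growth mechanism using the whole structure of the tree, and propose to reconstruct the past with the selected mechanism. This raises a basic question. If the selected model fits perfectly, must the reconstructed history bear any relation to the real one?

Earlier work is of three kinds. The first computes posterior distributions over histories [1–4]. The second estimates the mechanism, from a snapshot or from a recording of arrivals [5, 6]. The third proves that reconstruction succeeds: a bounded set of nodes contains the root with prescribed probability [7, 8], the centroid eventually stops moving [9, 10], and arrival times can be estimated at optimal rates [11, 12]. These reconstruction guarantees assume the law of the complete history. To our knowledge, none says what survives when the model is only known to be right about what can be observed. We answer this question with sharp thresholds.

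We consider growth processes $T_2\subset T_3\subset\cdots$ in which node $t$ attaches by one edge to one of the nodes $1,\dots,t-1$. A process may have memory of any kind. Fix $0\le\alpha<1$. By *the model* we mean the process in which node $n+1$ attaches to $v$ with probability

$$\frac{w(v)}{n-2\alpha},\qquad w(v)=1-2\alpha+\alpha\deg v. \tag{1}$$

This is uniform attachment for $\alpha=0$ and the Barabási–Albert tree for $\alpha=1/2$. It covers every kernel $\deg v+\beta$ with $\beta>-1$.

A *snapshot* is $T_n$ with the arrival times erased. The *window* of length $h$ at size $n$ is $T_{n+h}$ with the arrival times of only the first $n$ nodes erased, that is, a snapshot followed by a recording of $h$ arrivals. Let $k$ be a nondecreasing function with positive integer values. We call a process a *$k$-twin* if, for every $n$, its window of length $k(n)$ at size $n$ has exactly the same law as in the model.

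No test based on a snapshot or on such a window can separate a twin from the model, however many independent copies are available. The Bayes factor is identically one. Even the attachment probabilities given the snapshot are exactly those of Eq. (1).

We prove two results about what this agreement guarantees. Below, a *rule* is any procedure applied to the snapshot, and it may be designed with full knowledge of the twin. The first result concerns the origin. A *centroid* is a node whose removal leaves no component larger than $n/2$. The centroids are the most likely first nodes under the counting method of Refs. [1, 2].

**Theorem 1.** *Consider the series*

$$\sum_{n}\frac1{n\sqrt{k(n)}}. \tag{2}$$

*(a) If it converges, there are numbers $\eta_m\to0$ such that in every $k$-twin, with probability at least $1-\eta_m$, every centroid of every $T_n$ is one of the first $m$ nodes.*

*(b) If it diverges, there is a $k$-twin with the following property. For all fixed $K$ and $r$, and every rule that selects $K$ nodes, the probability that a selected node lies within distance $r$ of node $1$ tends to zero. In particular, no rule finds any of the first $m$ nodes, for any fixed $m$.*

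Thus windows of length $\log^{2+\epsilon}n$ are enough, and windows of length $\log^2n$ are not.

The second result concerns the whole history. Suppose a rule guesses, for every pair of nodes, which arrived first. Its *score* is the expected fraction of correct guesses.

**Theorem 2.** *(a) If $k(m)\ge\epsilon m$ for infinitely many $m$, there is $c>0$ such that, along the sizes $m+\lfloor\epsilon m\rfloor$, the rule that puts leaves last scores at least $\frac12+c-o(1)$ in every $k$-twin.*

*(b) If $k(n)=o(n)$, there is a $k$-twin in which the score of every rule tends to $\frac12$, and the expected correlation of any estimated arrival times with the true ones tends to zero. If the series (2) also diverges, a single twin has both this property and that of Theorem 1(b).*

For comparison, Ref. [1] reports a correlation of about $0.75$ on uniform attachment trees of $100$ nodes.

Processes that imitate the marginals of a given process are known in other settings, notably for Brownian motion [13]. The closest precedent for our constructions is the work of Gnedin and Pitman [14], who showed that certain random compositions can be grown either by sampling or by always working at the last block. The sticky steps used below apply their idea along a path in a tree. The use of a hidden direction to create drift without changing a distribution comes from lifted Markov chains [15].

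How, then, can two processes share all their snapshots and have such different pasts? We start with some counting, then describe a simple twin and prove that it works.

To avoid symmetry factors, give each node an independent uniform name in $[0,1]$, keep the names when arrival times are erased, and compute with densities of named trees. The names carry no information. In the model, every history consistent with a tree $T$ has the same density,

$$\prod_{v}\prod_{j=1}^{\deg v-1}(1-2\alpha+\alpha j)\Big/\prod_{t=2}^{n-1}(t-2\alpha). \tag{3}$$

Call a step *ordinary* if it chooses the parent in proportion to weight, within the tree under consideration. Cut the edge between the first two nodes. Each side is a *planted tree*: a rooted tree grown by ordinary steps, in which a node with $c$ children has weight $1-\alpha+\alpha c$. A planted tree of $m$ nodes has total weight $m-\alpha$. The sizes $a$ and $b=n-a$ of the sides therefore form a Pólya urn, with law

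$$\pi_n(b)=\binom{n-2}{b-1}\frac{(1-\alpha)_{a-1}(1-\alpha)_{b-1}}{(2-2\alpha)_{n-2}},$$

where $(x)_j$ is the rising factorial. The two sides, each indexed by its own size, are independent of each other and of the urn.

Write $n_{u\to v}$ for the number of nodes on $v$'s side of the edge $uv$. A *descent* in a rooted tree $A$ starts at the root and repeatedly moves to a child, chosen in proportion to the size of its subtree, until it reaches a node with no children. Let $\delta(A,\ell)$ be the probability that it ends at $\ell$.

When all histories from a given root are equally likely, the histories of its branches are interlaced uniformly [1]. Both the first and the last step after the root then fall in a given branch with probability proportional to its size. So, given the rooted tree, the line of eldest children is a descent, and so is the path to the last node. In particular, the density of the snapshot $T$ together with first node $u$ and second node $v$ has the form

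$$\mu(T,u,v)=\kappa(T,u)\,n_{u\to v}=\mu(T,v,u). \tag{4}$$

Our twins remember a directed edge $(y,x)$. We call the side $A$ rooted at $y$ the *rear*, with size $a$, and the side rooted at $x$ the *front*, with size $b$. Define

$$\nu_n(T,y,x,\ell)=\mu(T,y,x)\,\delta(A,\ell). \tag{5}$$

Under $\nu_n$, the size $b$ has law $\pi_n$, the sides are independent planted trees given their sizes, and $\ell$ ends a descent in the rear.

The simple twin starts with $(y,x)=(1,2)$. At size $n$, the new node $z$ does one of three things.

1. With probability $\frac{1-\alpha}{n-2\alpha}$ it attaches to $x$, and the remembered edge becomes $(x,z)$.
2. With probability $\frac{\alpha(a-1)}{b(n-2\alpha)}$ it attaches to $y$, and the remembered edge becomes $(y,z)$.
3. Otherwise it joins the front by an ordinary step.

We claim that this is a $1$-twin and that, given the snapshot, *its first node has the same law as the last node of the model*.

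To see this, we show by induction that $(T_n,y,x,1)$ has law $\nu_n$. This is clear for $n=2$. States with front size $b+1\ge2$ arise only from move 3. This move leaves the rear alone, keeps the front planted, and has probability

$$\frac{(n-1)(b-\alpha)}{b(n-2\alpha)}=\frac{\pi_{n+1}(b+1)}{\pi_n(b)},$$

as required.

The other states have the form $(T+z,u,z,\ell)$, with $z$ a leaf attached to $u$. Both laws vanish when $\ell=u$. Otherwise let $c$ be the neighbor of $u$ whose branch $C$ contains $\ell$, and put

$$Q=\frac{\kappa(T,u)\,n_{u\to c}\,\delta(C,\ell)}{n-2\alpha}.$$

Move 1 reaches this state from the edge $(c,u)$ and contributes $(1-\alpha)Q$. Move 2 reaches it from $(u,v)$, for each neighbor $v\ne c$ of $u$ in $T$, and each contributes

$$\kappa(T,u)\,b\cdot\frac{n_{u\to c}\,\delta(C,\ell)}{a-1}\cdot\frac{\alpha(a-1)}{b(n-2\alpha)}=\alpha Q.$$

The total is $w(u)Q$, with $w(u)$ computed in $T$. On the other hand, histories of $T+z$ that begin with $u,z$ correspond to histories of $T$ that begin with $u$. By Eqs. (3) and (4),

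$$\mu(T+z,u,z)=\frac{(n-1)\,\kappa(T,u)\,w(u)}{n-2\alpha}.$$

Multiplying by the descent probability $n_{u\to c}\,\delta(C,\ell)/(n-1)$ again gives $w(u)Q$, which completes the induction.

Given the state, the newest node ends a descent in the front, because the front is either a single node or a planted tree that has just taken an ordinary step. By Eq. (4), the last node of the model has the same description. Hence the process is a $1$-twin. Node $1$ ends a descent in the rear, and $\mu$ is symmetric, so node $1$ has this law too. This proves the claim.

It follows that any confidence set for the root of this twin must have linear size. Indeed, let a rule select at most $\epsilon n$ nodes, with $\epsilon<1$, and put $j=\lceil\sqrt\epsilon\,n\rceil$. In the model, the parent of the last node is among the first $n-j$ nodes except with probability at most $j/(n-3)$. In that case, moving the last node to any given one of the last $j$ positions is an injective map between equally likely histories. The rule therefore captures the last node of the model, and hence the first node of the twin, with probability at most $j/(n-3)+\epsilon n/j=2\sqrt\epsilon+o(1)$.

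A long recording would expose this twin, since it neglects its rear. The theorems need subtler constructions, which we outline here and prove in the Supplemental Material.

For the origin, note that the number of nodes joining the front during $k$ arrivals fluctuates by about $\sqrt k$. We can bias it by this much without leaving a trace, because the snapshot does not say which side is the front. Each window then shifts a fraction $\sqrt k/n$ of the tree, and a doubling of the tree contains $n/k$ windows. The center can thus move by $1/\sqrt k$ per doubling, and the series (2) is the total distance available. Long windows prevent any faster motion.

For the order of arrival, we divide the tree into so many pieces that a window rarely sees a typical piece twice. Inside each piece we grow the tree depth first, with the correct law for every single step. The size of the pieces is random and hidden. Two histories of the same snapshot that use very different piece sizes turn out to be asymptotically independent orderings, so no estimate can agree with both.

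To conclude, reconstruction with a fitted model rests on an assumption that snapshots cannot test. A $1$-twin whose next step depends only on its snapshot is the model itself, so the assumption is the absence of memory. We have found exactly how much temporal agreement can replace it: about $\log^2n$ consecutive arrivals to locate the origin, and a positive fraction of $n$ to order the nodes better than chance. We leave open the thresholds for nonlinear kernels and for networks that are not trees.

### References

[1] G. T. Cantwell, G. St-Onge, and J.-G. Young, *Inference for growing trees*, arXiv:1910.04788.

[2] D. Shah and T. Zaman, IEEE Trans. Inf. Theory **57**, 5163 (2011).

[3] J.-G. Young *et al.*, *Phase transition in the recoverability of network history*, arXiv:1803.09191.

[4] H. Crane and M. Xu, *Inference on the history of a randomly growing tree*, arXiv:2005.08794.

[5] H. Jeong, Z. Néda, and A.-L. Barabási, Europhys. Lett. **61**, 567 (2003).

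[6] F. Gao and A. van der Vaart, *Statistical inference in parametric preferential attachment trees*, arXiv:2111.00832.

[7] S. Bubeck, L. Devroye, and G. Lugosi, *Finding Adam in random growing trees*, arXiv:1411.3317.

[8] L. Addario-Berry, C. Fontaine, R. Khanfir, L.-R. Langevin, and S. Têtu, arXiv:2411.18614.

[9] V. Jog and P.-L. Loh, Random Struct. Algorithms **52**, 136 (2018).

[10] S. Banerjee and S. Bhamidi, arXiv:2006.15609.

[11] S. Briend, C. Giraud, G. Lugosi, and D. Sulem, *Estimating the history of a random recursive tree*, arXiv:2403.09755.

[12] J. Bäumler, S. Briend, and J. Jorritsma, arXiv:2606.24465.

[13] H. Föllmer, C.-T. Wu, and M. Yor, Ann. Inst. H. Poincaré Probab. Statist. **36**, 447 (2000).

[14] A. Gnedin and J. Pitman, *Self-similar and Markov composition structures*, arXiv:math/0505687.

[15] P. Diaconis, S. Holmes, and R. M. Neal, Ann. Appl. Probab. **10**, 726 (2000).

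[16] A. Dvoretzky, J. Kiefer, and J. Wolfowitz, Ann. Math. Statist. **27**, 642 (1956).

[17] D. Williams, *Probability with Martingales* (Cambridge University Press, 1991), Sec. 12.15.

---

# Supplemental Material

We use three classical facts.

- The draws from a Pólya urn are exchangeable, and the proportion in a two-color urn with positive initial weights converges to a beta variable.
- The empirical distribution function of $h$ independent samples differs from the true one by at most $C/\sqrt h$ in expected supremum norm, for an absolute constant $C$ [16].
- Events adapted to a filtration almost surely occur infinitely often when the sum of their conditional probabilities, given the preceding step, diverges. This is Lévy's Borel–Cantelli lemma [17].

## TWINS THAT LOSE THEIR ORIGIN

Here we prove Theorem 1(b).

### Steering a Pólya urn

Let $n\ge3$, $h\ge1$, and $N=n+h$. In the model's urn, let $b$ be the front size at size $n$, let $X$ count the next $h$ nodes that join the front, and put $B=b+X$.

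**Lemma 1.** *There is a function $\phi(b,X)$ with $|\phi|\le1$ and $\phi(n-b,h-X)=-\phi(b,X)$, such that*

$$\mathbb E[\phi\mid b]=0,\qquad \mathbb E[\phi\mid B]=\varepsilon(2B-N),\qquad \varepsilon=\frac{(1-\alpha)\sqrt h}{4N(N-2)}. \tag{S1}$$

*Proof.* A function linear in $X$ has the right conditional means but is too large in the tails. We write it as a discrete derivative, as in a Stein identity, and truncate inside the derivative.

The joint law of $b$ and $X$ is

$$P(b,X)=\pi_n(b)\binom hX\frac{(b-\alpha)_X\,(n-b-\alpha)_{h-X}}{(n-2\alpha)_h}.$$

Put $G(b,X)=P(b,X)\,X\,(N-B-\alpha)$ for $0\le X\le h$, and $G(b,h+1)=0$. The ratio of consecutive values of $P$ gives

$$G(b,X+1)=P(b,X)(h-X)(B-\alpha). \tag{S2}$$

With $c_B=h(B-\alpha)/(N-2\alpha)$, we therefore have

$$G(b,X)-G(b,X+1)=P(b,X)(N-2\alpha)(X-c_B). \tag{S3}$$

Let $R(B)=\sum_{b+X=B}G(b,X)$, so that $R(1)=R(N)=0$. Given $B$, the count $X$ is hypergeometric: it counts the marked items in a sample of $h$ from $N-2$ items, of which $B-1$ are marked. Summing Eq. (S3) over $b+X=B$ gives

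$$R(B)-R(B+1)=\pi_N(B)\,\frac{(1-\alpha)\,h\,(2B-N)}{N-2}. \tag{S4}$$

For $2\le B\le N-1$, let $X_B$ have the law $G(B-X,X)/R(B)$. Then $X_B-1$ is hypergeometric, with a sample of $h-1$ from $N-3$ items of which $B-2$ are marked. Its variance is at most $h/4$. Writing $u=(B-2)/(N-3)$, we have

$$\mathbb EX_B-hu=1-u\in[0,1],\qquad c_B-hu=\frac{h\,[2-\alpha-u(3-2\alpha)]}{N-2\alpha}\in[-1,2].$$

Hence $\mathbb E|X_B-c_B|\le2+\frac12\sqrt h\le\frac52\sqrt h$. Define

$$\chi(B,X)=\Big(1-\frac{|X-c_B|}{5\sqrt h}\Big)_+,\qquad \zeta_B=\mathbb E\chi(B,X_B)\ge\frac12,\qquad \omega(B,X)=\frac{\chi(B,X)}{\zeta_B},$$

with $\zeta_1=\zeta_2$ and $\zeta_N=\zeta_{N-1}$.

Since $0\le c_{B+1}-c_B\le1$, increasing $B$ by one and $X$ by zero or one changes $\chi$ by at most $1/(5\sqrt h)$. Marking one more item couples $X_B$ and $X_{B+1}$ so that they differ by zero or one. Thus $|\zeta_{B+1}-\zeta_B|\le1/(5\sqrt h)$, and

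$$|\omega(B+1,X+1)-\omega(B,X)|\le\frac6{5\sqrt h}.$$

Now set

$$J(b,X)=G(b,X)\,\omega(B,X)-G(b,X+1)\,\omega(B+1,X+1).$$

Using Eqs. (S2) and (S3), and the bound $|X-c_B|\,\omega\le\frac52\sqrt h$, we obtain

$$\frac{|J|}{P}\le\frac52N\sqrt h+hN\,\frac6{5\sqrt h}\le4N\sqrt h.$$

For fixed $b$, the sum of $J$ telescopes to zero. For fixed $B$, it is still $R(B)-R(B+1)$, by the choice of $\zeta_B$. So $\phi_0=J/(4N\sqrt h\,P)$ is bounded by one and, by Eq. (S4), satisfies Eq. (S1).

Finally, $P$ is invariant under $(b,X)\mapsto(n-b,h-X)$. The function $\phi(b,X)=\frac12[\phi_0(b,X)-\phi_0(n-b,h-X)]$ has all the required properties. ∎

### The steered process

Put $n_0=2$, $h_i=k(n_i)$, and $n_{i+1}=n_i+2h_i$. Start with $(y,x)=(1,2)$ and a marker $\ell=1$. Whenever a node attaches to the marker, it becomes the marker. Stage $i$ takes the tree from size $n_i$ to size $n_{i+1}$ as follows.

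1. Take $h_i$ steps of the model.
2. Take $h_i$ more steps, drawn from the law of the model reweighted by $1+\phi(b,X)$. Here $\phi$ and $\varepsilon=\varepsilon_i$ come from Lemma 1 with $h=h_i$ and $N=n_{i+1}$.
3. Let $a,b$ now denote the current sizes. With probability
$$r_i=\frac{\varepsilon_i(b-1)}{1+\varepsilon_i(b-a)},$$
*advance*: choose a child $z$ of $x$ in the front with probability $n_{x\to z}/(b-1)$, and replace $(y,x)$ by $(x,z)$.

The reweighting defines a probability law because $\mathbb E[\phi\mid b]=0$ and $|\phi|\le1$. Also $0\le r_i\le1$, because $\varepsilon_in_{i+1}\le1/4$.

We first show that $(T,y,x,\ell)$ has law $\nu_{n_i}$ at the start of every stage $i$. Suppose this holds for stage $i$. The reweighting depends only on the sizes of the sides, and the marker moves like the end of the line of eldest children. So throughout parts 1 and 2:

$(*)$ *Given their sizes, the sides are independent planted trees, and $\ell$ ends a descent in the rear.*

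By Eq. (S1), the density after part 2 is $[1+\varepsilon(b-a)]\,\nu_N$. Advances remove $\varepsilon(b-1)\,\nu_N$ from each state.

To find what they add, consider a state $(T,x,z,\ell)$ whose rear $A'$ has size $a'\ge2$. It can only be reached from $(y,x)$, where $y$ is the child of $x$ in $A'$ whose subtree $A$ contains $\ell$. Write $a=|A|$. By Eq. (4), the density that arrives is

$$\varepsilon\,\mu(T,y,x)\,\delta(A,\ell)\,n_{x\to z}
=\varepsilon\,\mu(T,x,z)\,a\,\delta(A,\ell)
=\varepsilon(a'-1)\,\nu_N(T,x,z,\ell).$$

Nothing arrives when $a'=1$, in agreement with the last expression. The density of a state with sizes $a,b$ is therefore

$$[1+\varepsilon(b-a)-\varepsilon(b-1)+\varepsilon(a-1)]\,\nu_N=\nu_N.$$

This completes the induction, and shows that $(*)$ holds at every size.

Next we check the windows. The joint density of $T_{n_i}$, the edge $(y,x)$, and the attachments of stage $i$ is

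$$\mu(T_{n_i},y,x)\,\Pi\,(1+\phi),$$

where $\Pi$ is the probability of those attachments in the model. Exchanging $y$ and $x$ preserves $\mu$ and $\Pi$ and changes the sign of $\phi$. Summing over $(y,x)$ leaves exactly the law of the model. The next $h_{i+1}$ steps are steps of the model, and a window that starts in stage $i$ has length at most $h_{i+1}$. So the steered process is a $k$-twin.

### The process advances infinitely often

Put $\sigma_i=\varepsilon_in_{i+1}\ge(1-\alpha)\sqrt{h_i}/(4n_{i+1})$. A stage with $h_i\le n_i$ contributes at most $2\sqrt{h_i}/n_i\le6\sqrt{h_i}/n_{i+1}$ to the series (2). In the other stages $k(n)\ge n/3$, so their total contribution is finite. Divergence of (2) therefore gives $\sum_i\sigma_i=\infty$.

Let $b_i$ be the front size just before part 3 of stage $i$. Its law is at most $2\pi_{n_{i+1}}$, and the beta limit of the urn has no atom at zero. Given $\eta>0$, we can thus find $\gamma>0$ and $i_0$ such that

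$$\mathbb P(b_i-1<\gamma n_{i+1})\le\eta\qquad(i\ge i_0).$$

Outside this event, $r_i\ge\gamma\sigma_i/2$. By Markov's inequality, for each $I$, with probability at least $1-2\eta$,

$$\sum_{i=i_0}^I r_i\ge\frac\gamma4\sum_{i=i_0}^I\sigma_i.$$

Letting $I\to\infty$ and then $\eta\to0$ shows that $\sum_i r_i=\infty$ almost surely. By Lévy's lemma, the number $D_n$ of advances made by size $n$ tends to infinity almost surely.

### No rule finds the origin

In a rooted tree, let $p(u)$ be the probability that a descent visits $u$. Let $S_d$ be the sum of $p(u)^2$ over the nodes at depth $d$. For a planted tree of any size,

$$\mathbb ES_d\le(3/4)^{d-1}. \tag{S5}$$

This is clear for $d=1$. For $d\ge2$ we may assume that the root has $L\ge2$ descendants, since otherwise $S_d=0$. Let the eldest branch have size $m$, and let $S'_{d-1}$ be the corresponding sum inside it. The eldest branch is chosen in proportion to size, so $\mathbb ES_d=\mathbb E[(m/L)S'_{d-1}]$. Given $m$, that branch is planted. Its growth is a Pólya urn with initial weights $1-\alpha$ and $1$, so

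$$\mathbb Em=1+(L-1)\frac{1-\alpha}{2-\alpha}\le\frac{L+1}2\le\frac34L.$$

Equation (S5) follows by induction.

In the steered process, node $1$ lies on the path from $y$ to $\ell$, at depth $D_n$. If $D_n\ge d+r$, every node within distance $r$ of node $1$ belongs to the subtree of the depth-$d$ node of this path. Given $(T_n,y,x)$, the path is a descent by $(*)$. A node selected from the snapshot therefore belongs to that subtree with conditional probability at most $\sqrt{S_d}$. So any rule that selects $K$ nodes succeeds with probability at most

$$\mathbb P(D_n<d+r)+K(3/4)^{(d-1)/2}.$$

Letting $n\to\infty$ and then $d\to\infty$ proves Theorem 1(b). ∎

## LONG WINDOWS CONFINE THE CENTROID

Here we prove Theorem 1(a). For one side $S$ of an edge, write $S_t$ for its nodes at size $t$. For a window of length $h\le\sqrt n$ at size $n\ge4$, define

$$\Delta=\max_S\left|\frac{|S_{n+h}|}{n+h}-\frac{|S_n|}n\right|,$$

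where the maximum is over both sides of all edges of $T_n$. This is a function of the window. We claim that in the model

$$\mathbb E\Delta\le C\sqrt h/n. \tag{S6}$$

Condition on $T_n$, and say that a new node *lands* at the nearest node of $T_n$. The landing points form a Pólya urn with initial weights $w(v)$. They can be coupled with independent draws from Eq. (1) so that the expected number of disagreements is at most $h^2/[2(n-2)]\le1$.

In a depth-first ordering of $T_n$, every $S_n$ is an interval or the complement of an interval. Its share of the weight is $(|S_n|-\alpha)/(n-2\alpha)$, which is within $2/n$ of $|S_n|/n$. If $Y_S$ nodes land in $S_n$, the bound of Ref. [16] gives

$$\mathbb E\max_S\big|Y_S-h|S_n|/n\big|\le C\sqrt h.$$

Dividing by $n+h$ proves Eq. (S6).

Now take $m=2^J\ge64$ and put $h_j=\min\{k(2^j),\lfloor2^{j/2}\rfloor\}$. For each $j\ge J$, cut the sizes from $2^j$ to $2^{j+1}$ into at most $2^{j+1}/h_j$ windows of length at most $h_j$. In a $k$-twin each of these windows has the law of the model. Summing over all of them,

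$$\mathbb E\sum\Delta\le2C\sum_{j\ge J}h_j^{-1/2}.$$

If the series (2) converges, the right side tends to zero as $J\to\infty$, by Cauchy condensation.

Suppose that some $T_n$ has a centroid outside $T_m$. Take the edge by which the path to this centroid leaves $T_m$, and let $S$ be its far side. Then $|S_n|\ge n/2$. Up to the end of the window in which this edge appears, the share $|S_t|/t$ is at most $m^{-1/2}$. Each later complete window raises the share by at most its $\Delta$, and a final incomplete window raises it by at most $m^{-1/2}$. Hence $\sum\Delta\ge\frac12-2m^{-1/2}\ge\frac14$.

By Markov's inequality we may take $\eta_m=8C\sum_{j\ge J}h_j^{-1/2}$. Other values of $m$ follow by monotonicity. ∎

## TWINS THAT LOSE THE ORDER OF ARRIVAL

Here we prove the first part of Theorem 2(b).

### Sticky steps

Consider a rooted tree with the weights of a planted tree, except that the root has weight $\theta+\alpha c$ when it has $c$ children, for some $\theta>0$. Under ordinary steps, all consistent histories are again equally likely. Let $m_v$ and $W_v$ be the size and the weight of the subtree of $v$. Then $W_v=m_v-1+\theta$ at the root, and $W_v=m_v-\alpha$ elsewhere.

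A *sticky* step walks from the root toward the newest node. From $v$ it moves to the next node $c$ of this path with probability

$$\frac{m_v-1}{W_v}\cdot\frac{W_c}{m_c}, \tag{S7}$$

and otherwise it stops. Both factors are at most one. The walk also stops on reaching the newest node. The new node attaches where the walk stops.

**Lemma 2.** *Grow the tree from its root by any fixed sequence of sticky and ordinary steps. At every size, the rooted snapshot together with its newest node has the same law as under ordinary steps alone.*

*Proof.* Suppose this holds at the current size. Given the snapshot, the path to the newest node is then a descent, which moves from $v$ to $c$ with probability $m_c/(m_v-1)$. Multiplying by Eq. (S7), a sticky walk reaches $u$ with probability $\prod W_c/W_v=W_u/W_{\rm root}$, where the product is along the path to $u$. Subtracting the same quantity for the children of $u$ shows that the walk stops at $u$ in proportion to the weight of $u$. Given the snapshot, the step is therefore ordinary. ∎

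### The sticky process

Let $k(n)=o(n)$. Choose $N_1=2$ and $N_{j+1}\ge N_j^2$ so that

$$k(n)\le e^{-3j^2}n\qquad\text{for all }n\ge N_j,\ j\ge2.$$

Size $2$ is a *restart*. Independently, each size $m>2$ in $[N_j,N_{j+1})$ is a restart with probability $1/(jm)$.

At a restart $M$, every node $v$ of $T_M$ becomes the root of a new *piece*, with $\theta=w_v$, its weight in $T_M$. Until the next restart, node $t$ chooses a piece in proportion to its total weight. These choices form a Pólya urn, exactly as in the model. Within the piece, the step is ordinary if one of the previous $k(t)$ nodes was added to that piece, and sticky otherwise.

We claim that, conditionally on the restarts, this is a $k$-twin. Consider a window at size $n$, and let $M\le n$ be the last restart. Condition on $T_M$ and on the choices of pieces up to the next restart. The pieces are then independent, and the type of each step is fixed.

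By Lemma 2, the snapshot of each piece at size $n$, together with its first step in the window, has the same law as in the model. Its later steps in the window are ordinary, because $k$ is nondecreasing. If a restart falls inside the window, each step after it is either the forced first step of a piece or an ordinary step, so it is a step of the model. Thus, given $T_M$, the window has the same law as in the model. Induction over the restarts shows that $T_M$ itself has the law of the model, which proves the claim.

### Three estimates

Fix $n\in[N_j,N_{j+1})$ with $j$ large, and condition on the restarts. Let $M\le n$ be the last one, and call $s=n/M$ the *scale*. Assume that $j\le s\le e^{j^2}$. Since $k\ge1$, we have $n\ge e^{3j^2}$, and so $M\ge n^{2/3}$. Below, $U$ ranges over the $M$ pieces of $T_n$, and all error terms are uniform in $s$.

*Pieces grow evenly.* Let $M\le t\le n$. Given the final sizes of the pieces, $|U\cap T_t|-1$ is hypergeometric, with mean $(|U|-1)(t-M)/(n-M)$ and variance at most $|U|$. The ratio $(t-M)/(n-M)$ is within $M/n$ of $t/n$. Therefore

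$$\mathbb E\sum_U\Big||U\cap T_t|-\frac tn|U|\Big|\le\sqrt{Mn}+2M=o(n). \tag{S8}$$

*Most nodes lie in small, clean pieces.* Call a piece *clean* if all its steps up to size $n$ were sticky. We claim that

$$\mathbb E\,\#\{\text{nodes in pieces that are unclean or larger than }js\}=o(n). \tag{S9}$$

The $M$ roots are negligible. Choose one of the other nodes uniformly, and let $w_*$ be the initial weight of its piece. The root of this piece is chosen from $T_M$ in proportion to weight.

The variable $w_*$ is tight, uniformly in $M$. For $\alpha=0$ it equals one. Otherwise choose $p>1$ with $\alpha p<1$, and put $g(w)=\Gamma(w/\alpha+p)/\Gamma(w/\alpha)$, which is of order $w^p$. Since $g(w+\alpha)-g(w)=\alpha p\,g(w)/w$, the expectation $F_t=\mathbb E\sum_{v\in T_t}g(w(v))$ satisfies

$$F_{t+1}=\Big(1+\frac{\alpha p}{t-2\alpha}\Big)F_t+g(1-\alpha).$$

Thus $F_t=O(t)$, and $\mathbb Ew_*^{p-1}$ is bounded.

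Given $w_*$, exchangeability shows that another specified step enters the same piece with probability at most $2(w_*+1)/M$. Two specified steps do so with probability at most $4(w_*+2)^2/M^2$. The expected size of the piece is therefore at most $2+2(w_*+1)s$. The expected number of pairs of its steps at most $k(n)$ apart is at most

$$8(w_*+2)^2s^2\,k(n)/n\le8(w_*+2)^2e^{-j^2}.$$

An unclean piece contains such a pair. Markov's inequality and the tightness of $w_*$ give Eq. (S9).

*A small set separates early nodes from late ones.* For $M\le t\le n$, let $Q_t$ be the union, over all pieces, of the path from the root to the newest node of the piece at size $t$. A sticky step attaches on the current path. In a clean piece, therefore, every edge between $T_t$ and a later node has its older end in $Q_t$. We claim that

$$\mathbb E|Q_t|\le M(3+\log s). \tag{S10}$$

By Lemma 2 we may compute with ordinary steps. Let $d_i$ be the expected depth of the parent chosen when a piece has $i$ nodes besides its root. A step at depth $d$ adds $d+1-\alpha$ to the sum of weight times depth. Hence $d_0=0$ and

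$$d_{i+1}=d_i+\frac{1-\alpha}{i+1+\theta}.$$

The path in a piece of $m$ nodes thus has at most $3+\log m$ nodes on average. Concavity of the logarithm gives Eq. (S10).

### Two histories of one snapshot

Given the snapshot at size $n$, draw two histories $H$ and $H'$, together with their restarts, independently from the posterior of the sticky process. The snapshot has the law of the model whatever the restarts are, so it is independent of them. It follows that the two sets of restarts are independent. Given both sets, each history has the law of the sticky process with its own restarts.

A size $m\in[ne^{-j^2},n]$ is at least $N_{j-1}$, so it is a restart with probability between $1/(jm)$ and $1/[(j-1)m]$. With probability $1-O(j^{-1}\log j)$, therefore, both scales lie in $[j,e^{j^2}]$ and one exceeds the other by a factor of at least $j^4$. Condition on such restarts, and suppose by symmetry that $s'\ge j^4s$. Primes refer to $H'$.

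Fix $\xi,\xi'\in(0,1]$, and put $u=\lfloor\xi n\rfloor$ and $t=\lfloor\xi'n\rfloor$. Consider a piece $U$ of $H$ that avoids $Q'_t$. Edges between different pieces of $H'$ join their roots, and all these roots belong to $Q'_t$. Since $U$ is connected, it lies inside one piece of $H'$. If that piece is clean, then $U$ lies entirely inside $T'_t$ or entirely outside it.

The remaining pieces of $H$ contain $o(n)$ nodes on average. Those larger than $js$, and those inside unclean pieces of $H'$, are covered by Eq. (S9). The others meet $Q'_t$, so by Eq. (S10) their expected total size is at most

$$js\,\mathbb E|Q'_t|\le j(3+j^2)\frac{s}{s'}\,n=O(n/j).$$

Applying Eq. (S8) at time $u$ to the pieces that lie inside $T'_t$, we obtain

$$\mathbb E\Big||T_u\cap T'_t|-\frac{ut}n\Big|=o(n).$$

So the empirical distribution of the two arrival times of a node, divided by $n$, converges in probability to the uniform law on the unit square. In particular, the probability that $H$ and $H'$ order a random pair of nodes in the same way tends to $\frac12$.

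Let $q$ be the posterior probability that the first node of this pair is the older one. The probability of agreement is

$$\mathbb E[q^2+(1-q)^2]=\tfrac12+2\,\mathbb E(q-\tfrac12)^2.$$

Hence $\mathbb E(q-\frac12)^2\to0$. Every score is within $\mathbb E|q-\frac12|$ of $\frac12$, which proves the statement about scores.

The posterior mean arrival time of a node $v$ is one plus the sum of the posterior probabilities that the other nodes precede $v$. After division by $n$, it therefore tends to $\frac12$ in mean square, averaged over $v$. The true arrival times have deterministic empirical mean $(n+1)/2$ and variance $(n^2-1)/12$. By the Cauchy–Schwarz inequality, their expected Pearson correlation with any nonconstant estimate tends to zero. ∎

## LINEAR WINDOWS PRESERVE SOME ORDER

Here we prove Theorem 2(a). The rule declares a leaf younger than a nonleaf and tosses a coin for all other pairs.

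Let $L_t$ be the number of leaves of $T_t$. In the model, and hence in every twin,

$$\mathbb EL_{t+1}=\Big(1-\frac{1-\alpha}{t-2\alpha}\Big)\mathbb EL_t+1,$$

so $\mathbb EL_t\sim t/(2-\alpha)$. Let $k(m)\ge\epsilon m$ and $n=m+\lfloor\epsilon m\rfloor$, and let $\Lambda_t$ count the leaves of $T_n$ among the first $t$ nodes. We always have $\Lambda_t\le L_t$ for $t\ge2$. For $m\le t\le n$, the count $\Lambda_t$ is a function of the window at size $m$. We may therefore compute its mean in the model:

$$\mathbb E\Lambda_t=\mathbb EL_t\prod_{i=t}^{n-1}\Big(1-\frac{1-\alpha}{i-2\alpha}\Big)\sim\frac t{2-\alpha}\Big(\frac tn\Big)^{1-\alpha}.$$

Among pairs consisting of a leaf and a nonleaf, the number ordered correctly minus the number ordered incorrectly is

$$\sum_{\text{leaves }v}(2t_v-n-1)=(n-1)L_n-2\sum_{t<n}\Lambda_t.$$

Here $t_v$ is the arrival time of $v$, and pairs of leaves cancel in the sum. The expectation is at least

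$$\frac2{2-\alpha}\sum_{m\le t<n}t\Big[1-\Big(\frac tn\Big)^{1-\alpha}\Big]-o(n^2).$$

The first term is asymptotic to a positive multiple of $n^2$. Dividing by $n(n-1)$ gives the excess of the score over $\frac12$, and none of the bounds depends on the twin. ∎

## LOSING BOTH THE ORIGIN AND THE ORDER

It remains to prove the last sentence of Theorem 2(b). Suppose that $k(n)=o(n)$ and that the series (2) diverges.

Group the stages of the steered process into consecutive *stretches*. Make each stretch long enough that it has $\sum_i\sigma_i\ge1$ and that its final size is at least the square of its initial size. Independently, with probability $1/l$, run the steered process during stretch $l$. Otherwise run the sticky process, keeping $(y,x)$ fixed and adding a restart wherever a steered stretch ends.

Condition on these choices and on the restarts. Given the past at a restart, any later tree of the sticky process has the same conditional law as in the model, once its new arrival times are erased. At any size reached by sticky growth, we can therefore update $\ell$ along an auxiliary history. We draw this history from the model, conditioned on the current tree and on the tree at which sticky growth began. The state then has law $\nu_n$, so $(*)$ holds at every size and each steered stretch starts with the correct law.

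A window that crosses a change of mechanism sees only steps of the model after the change. So the combined process is a $k$-twin.

By the Borel–Cantelli lemma, infinitely many stretches are steered. The sum of $\sigma_i$ over the steered stages is then infinite, and the proof of Theorem 1(b) applies.

Finally, if $n$ lies in stretch $l$, then $[n^{2/3},n]$ is contained in stretches $l-1$ and $l$. With probability $1-O(1/l)$, this interval contains no steering and no added restart. The choices of mechanism, like the restarts, are independent of the snapshot. The argument with two histories therefore applies as well. ∎
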